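# The Degree of Correct Polynomials in a Given Number of Operators over Estimation Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—Polynomials in $r$ operators from the linear closure of the model of estimation algorithms are studied. For every regular problem with $q$ test objects and $l$ classes, the least degree at which such polynomials produce all estimation matrices is shown to be $(1+o(1))(r!\,ql)^{1/r}$, provided that $r=o(\log ql)$. Thus the bound obtained by counting monomials is asymptotically attained. If the degree in each operator is bounded separately, the counting condition is exactly sufficient for every $r$. For arbitrary models, an estimate of the right order for each fixed $r$ is obtained. Equivalently, it bounds the interpolation degree of a generic linear projection of an arbitrary finite set in characteristic zero.

**Key words:** algebraic approach, estimation algorithms, correct polynomials, generic projections, multivariate interpolation.

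## INTRODUCTION

In Zhuravlev's algebraic approach [1], a classifier that makes no errors on the test sample is built as a polynomial in heuristic recognizing operators. Its complexity depends on the degree and on the number of operators involved. For the model of estimation algorithms (EAs), D'yakonov [2, 3] found the sharp degree bound $\lfloor\log_2q\rfloor+\lfloor\log_2l\rfloor$ for regular problems with $q$ test objects and $l$ classes. Maksimov [4] showed that, for nonoverlapping classes, the second term can be replaced by at most one. These results leave the number of operators unrestricted.

We ask what degree is needed when only $r$ operators of the linear closure may be used. Counting monomials gives a lower bound of about $(r!\,ql)^{1/r}$. Our main result (Theorem 6) is that, for $r=o(\log ql)$, almost every choice of operators attains this bound asymptotically, in every regular problem. We also give an exact correctness criterion when the degree in each operator is prescribed (Theorem 2). For fixed $r$, we find the order of the degree in an arbitrary model (Theorem 4).

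## 1. STATEMENT OF THE PROBLEM: ESTIMATE SPACES AND GENERIC OPERATORS

Let $S^1,\dots,S^m$ be the training objects, $S_1,\dots,S_q$ the test objects, and $K_1,\dots,K_l$ the classes, which may overlap. Denote by $\tilde\rho(S,S')$ the vector of featurewise distances and by $\tilde\alpha(S^t)\in\{0,1\}^l$ the class membership vector. The problem is *regular* if the two samples are disjoint, any two test objects have different distance vectors to some training object, and any two classes differ on some training object.

An operator is identified with its $q\times l$ matrix of estimates. Operators are added and multiplied entrywise, and a family of operators is *correct* if it contains every matrix in $\mathbb Q^{q\times l}$. As in [4], the normalizing coefficients of the EA model are set to one.

Each training object $S^t$ partitions the test sample according to the value of $\tilde\rho(S^t,\cdot)$. Let $\Theta^t$ be the set of indicator vectors of the parts. The only fact about EAs that we need was proved in [2]; see also [4, Theorem 3].

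**Theorem 1.** *The linear closure of the EA model is spanned by the matrices*
$$\theta\otimes\tilde\alpha(S^t),\qquad \theta\otimes(\mathbf 1-\tilde\alpha(S^t)),\qquad \theta\in\Theta^t,\quad 1\le t\le m. \tag{1}$$

**Definition 1.** Let $X$ be a set of $N\ge2$ elements. An *estimate space* is a subspace $V\subseteq\mathbb Q^X$ that contains the constants and separates the elements of $X$. It is *binary* if it is spanned by vectors with entries 0 and 1.

**Lemma 1.** *In a regular problem, the linear closure of the EA model is a binary estimate space on the set of $N=ql$ matrix positions.*

**Proof.** For fixed $t$, the matrices (1) are indicators of disjoint sets covering all positions, so their sum is constant. If $S^t$ distinguishes $S_i$ from $S_{i'}$ or $K_j$ from $K_{j'}$, then $(i,j)$ and $(i',j')$ lie in different sets. ∎

For subspaces $U$ and $W$, let $UW$ be the span of the products of their elements, and let $V^0$ be the constants. Then $V^0\subseteq V\subseteq V^2\subseteq\cdots$, and $V^k$ is the algebraic closure of degree $k$. Denote by $d$ the least $k$ with $V^k=\mathbb Q^X$.

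**Definition 2.** The number $k_r$ is the least $k$ for which there exist $B_1,\dots,B_r\in V$ such that every vector of $\mathbb Q^X$ is a polynomial of total degree at most $k$ in $B_1,\dots,B_r$. A constant term is allowed.

Some element of $V$ takes $N$ distinct values, so $d\le k_r\le N-1$. Put
$$A_r=(r!\,N)^{1/r}.$$
The number of monomials of degree at most $k$ is $\binom{k+r}{r}\le\bigl(k+\frac{r+1}2\bigr)^r/r!$. Hence
$$k_r\ge A_r-\frac{r+1}{2}. \tag{2}$$

Fix vectors $v_1,\dots,v_p$ spanning $V$, chosen binary if $V$ is binary. Take indeterminates $w_{bc}$, let $F=\mathbb Q(w)$, and define the *generic operators*
$$z_b=\sum_{c=1}^p w_{bc}v_c\in F^X,\qquad 1\le b\le r.$$
Write $z(x)=(z_1(x),\dots,z_r(x))$. Let $R_k\subseteq F^X$ be the span of the monomials of degree at most $k$ in $z_1,\dots,z_r$. Rational subspaces are extended to $F$ without change of notation.

A family of monomials spans $F^X$ exactly when some $N\times N$ minor of its matrix of values is a nonzero polynomial in $w$. In that case it spans $\mathbb Q^X$ for *almost all* rational weights, meaning all weights outside a hypersurface. Otherwise it spans for no weights. Therefore
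$$k_r=\min\{k: R_k=F^X\},$$
and almost all operators attain $k_r$.

**Example 1.** The pairwise rank condition of [4, Theorem 4] is necessary for $d=1$, but it is not sufficient, and we do not use it. Let $m=q=l=3$, let $S^j$ belong only to $K_j$, and let $\Theta^j=\{\mathbf e_j,\mathbf 1-\mathbf e_j\}$. Any two of the sets $\Theta^j$ together span $\mathbb Q^3$. Nevertheless, all the matrices (1) satisfy $\Gamma_{12}+\Gamma_{23}+\Gamma_{31}=\Gamma_{21}+\Gamma_{32}+\Gamma_{13}$.

## 2. POLYNOMIALS OF BOUNDED DEGREE IN EACH OPERATOR

Fix positive integers $a_1,\dots,a_r$. Write each integer $0\le u<a_1\cdots a_r$ in the mixed radix form
$$u=u_1+a_1u_2+\dots+a_1\cdots a_{r-1}u_r,\qquad 0\le u_b<a_b,$$
and put
$$z^{[u]}=\prod_b z_b^{u_b},\qquad C(t,u)=\prod_b\binom{t_b}{u_b}.$$
Note that $C(t,t)=1$ and that $C(t,u)=0$ for $u>t$.

**Lemma 2.** *Let $J\subseteq[0,a_1\cdots a_r)$ consist of $n$ consecutive integers. Then the matrix $(C(t,u))_{t\in J,\;0\le u<n}$ is nonsingular.*

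**Proof.** We use induction on $r$; the case $r=0$ is trivial. Write $t=\sigma+a_1t'$ and $u=u_1+a_1u'$. Then $C(t,u)=\binom{\sigma}{u_1}C'(t',u')$, where $C'$ corresponds to $a_2,\dots,a_r$.

Let $n=a_1h+g$ with $0\le g<a_1$. For each residue $\sigma$, the set $J_\sigma=\{t':\sigma+a_1t'\in J\}$ is an interval. It has $h+1$ elements for exactly $g$ residues and $h$ elements for the others.

Suppose that $\sum_{u<n}\beta_uC(t,u)=0$ for all $t\in J$. Set $\beta_u=0$ for $u\ge n$ and
$$\varphi_{u'}(\sigma)=\sum_{u_1<a_1}\beta_{u_1+a_1u'}\binom{\sigma}{u_1}.$$
These polynomials have degree less than $a_1$, and $\varphi_h$ has degree less than $g$ (it is zero if $g=0$). The equations become
$$\sum_{u'\le h}\varphi_{u'}(\sigma)\,C'(t',u')=0,\qquad t'\in J_\sigma.$$
By induction, $\varphi_h$ vanishes at the $g$ residues with $|J_\sigma|=h+1$, so $\varphi_h=0$. Now apply the induction hypothesis to $h$ consecutive elements of each $J_\sigma$. Every remaining $\varphi_{u'}$ vanishes at all $a_1$ residues. Hence all $\beta_u$ are zero. ∎

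**Theorem 2.** *Let $V$ be a binary estimate space, for example the linear closure of the EA model in a regular problem. There exist $B_1,\dots,B_r\in V$ such that the polynomials of degree less than $a_b$ in each $B_b$ form a correct family if and only if*
$$a_1\cdots a_r\ge N.$$
*In that case, the monomials $B^{[0]},\dots,B^{[N-1]}$ form a basis of $\mathbb Q^X$ for almost all $B_1,\dots,B_r$.*

**Proof.** *Necessity* follows by counting monomials.

*Sufficiency.* For nonempty $Y\subseteq X$, put
$$\Delta_Y=\det\bigl(z(x)^{[t]}\bigr)_{x\in Y,\;0\le t<|Y|}.$$
We prove that $\Delta_Y\ne0$ by induction on $n=|Y|$. For $n=1$, it equals 1. For $n>1$, choose a vector $v_c$ that is not constant on $Y$. It splits $Y$ into the sets $Y_0$ and $Y_1$ on which it equals 0 and 1. Let their sizes be $n_0$ and $n_1$.

Let $y(x)$ be $z(x)$ with $w_{1c},\dots,w_{rc}$ set to zero. On each of $Y_0$ and $Y_1$, the vectors $y(x)$ and $z(x)$ differ by a fixed translation. A translation acts on the sequence $z^{[0]},z^{[1]},\dots$ by a unitriangular matrix. Thus $\Delta_{Y_0}$ and $\Delta_{Y_1}$ do not change when $z$ is replaced by $y$.

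In $\Delta_Y$, substitute $w_{bc}=1$ and multiply every other $w_{bc'}$ by $\tau^{a_1\cdots a_{b-1}}$, where $\tau$ is a new variable. The entry in row $x$ and column $t$ becomes
$$\tau^t y(x)^{[t]}\quad(x\in Y_0),\qquad \sum_{u\le t}C(t,u)\,\tau^u y(x)^{[u]}\quad(x\in Y_1).$$
Expand by the Cauchy–Binet formula. The terms are indexed by the sets $U_0,U_1\subseteq[0,n)$ of monomials used in the two groups of rows, with $|U_0|=n_0$ and $|U_1|=n_1$. The exponent of $\tau$ is the sum of the elements of $U_0$ plus the sum of the elements of $U_1$. It is least only for $U_0=[0,n_0)$ and $U_1=[0,n_1)$. The coefficient of this term is
$$\pm\,\Delta_{Y_0}\Delta_{Y_1}\det\bigl(C(t,u)\bigr)_{n_0\le t<n,\;0\le u<n_1},$$
which is nonzero by induction and Lemma 2. ∎

**Remark 1.** If all $a_b$ are powers of one prime, there is a shorter proof by the argument behind BCH codes [5]. Modulo that prime, one may take $z_b=z_1^{a_1\cdots a_{b-1}}$, and $\Delta_Y$ becomes a Vandermonde determinant.

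**Corollary 1.** *For a binary estimate space, $k_r<rN^{1/r}\le eA_r$ for all $r$. Moreover, multilinear polynomials of degree at most $\lfloor\log_2N\rfloor$ in $\lceil\log_2N\rceil$ suitable operators form a correct family. In particular, $d\le\log_2N$.*

**Proof.** For the first assertion, take $a_b=\lceil N^{1/r}\rceil$. For the second, take $a_b=2$ and note that an integer less than $N$ has at most $\lfloor\log_2N\rfloor$ nonzero binary digits. ∎

For nonoverlapping classes, the degree bound of [4] is reached to within one by a small number of operators.

**Corollary 2.** *In a regular problem with $q\ge2$ and nonoverlapping classes, each containing a training object, $\lceil\log_2q\rceil+l-1$ operators and degree $\lfloor\log_2q\rfloor+1$ suffice for correctness.*

**Proof.** By (1), the linear closure contains all $\theta\otimes\mathbf 1$ and all $\mathbf 1\otimes\mathbf e_j$. Apply Corollary 1 to the span of the vectors $\theta$ to obtain every matrix with equal columns. Then multiply by $\mathbf 1\otimes\mathbf e_j$. The last of these $l$ operators is an affine function of the others. ∎

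## 3. POLYNOMIALS OF BOUNDED TOTAL DEGREE IN AN ARBITRARY MODEL

In this section, $V$ is any estimate space. Identify $x\in X$ with the point $(v_1(x),\dots,v_p(x))$. Then $d$ is the interpolation degree of this finite set, and $k_r$ is that of its generic linear projection to $r$ dimensions. The proofs are valid over any field of characteristic zero.

For points that vary independently, counting conditions gives the right degree. This remains true for sufficiently many general multiple points of bounded multiplicity [6]. A projection has far fewer parameters, and the count can fail; many examples are studied in [7].

Our tool is differentiation of an auxiliary polynomial with respect to the weights. Differentiation along a family of moving points is used, for instance, in [8], and the choice of a polynomial of least degree is familiar from [9]. Here the auxiliary polynomial has coefficients in $V^i$. This increases the number of unknowns, so that the step can be repeated at a decreasing cost in degree.

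Let $\mathfrak m_x\subset F[Z_1,\dots,Z_r]$ be the ideal generated by the elements $Z_b-z_b(x)$. Put $\partial_b=\partial/\partial Z_b$, and let $D_{bc}$ differentiate the coefficients of a polynomial with respect to $w_{bc}$.

**Lemma 3.** *If $G\in\mathfrak m_x^j$, then*
$$(D_{b_1c_1}\cdots D_{b_jc_j}G)(z(x))=(-1)^j\,v_{c_1}(x)\cdots v_{c_j}(x)\,(\partial_{b_1}\cdots\partial_{b_j}G)(z(x)).$$

**Proof.** The derivation $T_{bc}=D_{bc}+v_c(x)\partial_b$ annihilates the generators of $\mathfrak m_x$, so it preserves every power of this ideal. Each $\partial_b$ lowers the power by at most one. Substitute $D_{bc}=T_{bc}-v_c(x)\partial_b$ and expand. All terms containing fewer than $j$ factors $\partial_b$ lie in $\mathfrak m_x$. ∎

For nonempty $Y\subseteq X$, let $H_Y(i)$ be the dimension of the restriction of $V^i$ to $Y$. Orthogonality refers to the form $\sum_xf(x)g(x)$.

**Lemma 4.** *Let a nonzero $f\in F^X$ with support $Y$ be orthogonal to $V^iR_n$. Suppose that $H_Y(i)\ge\kappa|Y|/N$ for some $\kappa>0$. For $j\ge1$, put*
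$$\lambda=\left(\frac1\kappa\binom{j-1+r}{r}\right)^{1/r},\qquad n_0=\lfloor\lambda A_r\rfloor.$$
*If $n_0\le n$, then some nonzero vector of $F^X$ is orthogonal to $V^jR_{n-n_0}$.*

**Proof.** Step 1. Choose rational vectors $g_1,\dots,g_H\in V^i$, where $H=H_Y(i)$, that are linearly independent on $Y$. We seek polynomials $G_1,\dots,G_H\in F[Z]$ of degree at most $n_0$, not all zero, such that
$$G^x:=\sum_{h=1}^H g_h(x)G_h\in\mathfrak m_x^j\qquad\text{for all }x\in Y. \tag{3}$$
This is a system of $|Y|\binom{j-1+r}{r}$ homogeneous linear equations. The number of unknowns is
$$H\binom{n_0+r}{r}\ge H\,\frac{(n_0+1)^r}{r!}>HN\lambda^r\ge|Y|\binom{j-1+r}{r}.$$
Thus a nonzero solution exists. Choose one for which $\max_h\deg G_h$ is least.

Step 2. Suppose that $G^x\in\mathfrak m_x^{j+1}$ for all $x\in Y$. Then each tuple $(\partial_bG_1,\dots,\partial_bG_H)$ satisfies (3), and it is zero by minimality. Hence all $G_h$ are constants, and (3) contradicts the independence of the $g_h$. Therefore there are indices $b_1,\dots,b_j$ for which
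$$\psi(x)=(\partial_{b_1}\cdots\partial_{b_j}G^x)(z(x))$$
is not identically zero on $Y$. In particular, $f\psi\ne0$.

Step 3. Take any $P\in F[Z]$ of degree at most $n-n_0$ and any indices $c_1,\dots,c_j$. For $x\in Y$, apply Lemma 3 to $G^xP$. The numbers $g_h(x)$ do not depend on $w$, and the partial derivatives of $G^x$ in $Z$ of order less than $j$ vanish at $z(x)$. We obtain
$$\sum_h g_h(x)\bigl(D_{b_1c_1}\cdots D_{b_jc_j}(G_hP)\bigr)(z(x))=(-1)^j\psi(x)\,v_{c_1}(x)\cdots v_{c_j}(x)\,P(z(x)).$$
The operators $D_{bc}$ do not raise the degree in $Z$, so the left-hand side is the value at $x$ of an element of $V^iR_n$. Multiplying by $f(x)$ and summing over $Y$ gives zero. The products $v_{c_1}\cdots v_{c_j}P(z)$ span $V^jR_{n-n_0}$, so $f\psi$ is the required vector. ∎

We use the theorem of Eakin and Sathaye [10] in its graded form [11]. A *standard* algebra is a commutative graded algebra generated over the ground field by finitely many elements of degree one.

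**Theorem 3.** *Let $\bigoplus_jE_j$ be a standard algebra over an infinite field, and let $j,r\ge1$. If $\dim E_j<\binom{j+r}{r}$, then $E_j=y_1E_{j-1}+\dots+y_rE_{j-1}$ for some $y_1,\dots,y_r\in E_1$.*

Put
$$\nu=\min_{\varnothing\ne Y\subseteq X}\frac{N\,H_Y(1)}{|Y|}\ge1.$$
This number is large unless a substantial fraction of the points lies in an affine subspace of small dimension.

**Theorem 4.** *For every estimate space and every $r\ge1$,*
$$\max\Bigl\{d,\;A_r-\frac{r+1}2\Bigr\}\le k_r\le d+\Bigl(1+12r\,\nu^{-1/(r^2+r)}\Bigr)A_r.$$
*In particular, for fixed $r$, the degree $k_r$ has the order of $d+N^{1/r}$. If, in addition, $\nu\to\infty$ and $d=o(N^{1/r})$, then $k_r\sim A_r$.*

**Proof.** The lower bound was established in Section 1.

Step 1. Let a nonzero $f$ with support $Y$ be orthogonal to $V^iR_n$, where $n\ge d$. We claim that
$$H_Y(i)\ge\binom{i+r+1}{r+1}=\sum_{j=0}^i\binom{j+r}{r}. \tag{4}$$
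Otherwise, $H_Y(j)-H_Y(j-1)<\binom{j+r}{r}$ for some $1\le j\le i$. Apply Theorem 3 to the graded algebra associated with the filtration $V^0|_Y\subseteq V^1|_Y\subseteq\cdots$. Its conclusion is a full rank condition, so it also holds for the generic operators. Thus $V^j=V^{j-1}R_1$ on $Y$. Multiplying by powers of $V$ and iterating gives $V^{i+n}=V^iR_n$ on $Y$. Then $f$ is orthogonal to $V^{i+n}=F^X$, which is impossible.

Step 2. For $i=1,2,4,\dots$, put
$$\kappa_i=\max\left\{\nu,\binom{i+r+1}{r+1}\right\},\qquad \lambda_i=\left(\frac1{\kappa_i}\binom{2i-1+r}{r}\right)^{1/r}.$$
Let $k=d+\lfloor A_r\rfloor+\sum_i\lfloor\lambda_iA_r\rfloor$, where the sum is over the powers of two less than $d$. Suppose that a nonzero vector is orthogonal to $R_k$. Apply Lemma 4 first with $(i,j,\kappa)=(0,1,1)$, and then with $(i,2i,\kappa_i)$ for these powers of two in increasing order. The index $n$ never falls below $d$, so the hypothesis on $H_Y(i)$ follows each time from (4) and the definition of $\nu$.

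We end with a nonzero vector orthogonal to $V^j$ for some $j\ge d$, a contradiction. Hence $k_r\le k$.

Step 3. We have $\binom{2i-1+r}{r}\le(2i)^r$ and
$$\binom{2i-1+r}{r}\le2^r\binom{i+r}{r}\le\frac{4^r}{i}\binom{i+r+1}{r+1}. \tag{5}$$
Therefore $\lambda_i\le\min\{2i\nu^{-1/r},\,4i^{-1/r}\}$. Use the first bound for $i\le\nu^{1/(r+1)}$ and the second for larger $i$. Since $\sum_{t\ge0}2^{-t/r}\le2r$, we obtain
$$\sum_i\lambda_i\le(4+8r)\,\nu^{-1/(r^2+r)}\le12r\,\nu^{-1/(r^2+r)}.\qquad∎$$

**Example 2.** The sum of $d$ and $A_r$ cannot in general be replaced by their maximum, even asymptotically. Let $X=\{1,\dots,n\}^2$, and let $V$ be spanned by $1,x_1,x_2,x_1x_2$. This is a grid on a quadric surface, and $d=n-1$. Its generic plane projection is a complete intersection of two curves of degree $n$ (see [7]). Hence $k_2=2n-2$, whereas $A_2=\sqrt2\,n$.

## 4. ASYMPTOTICALLY EXACT DEGREE IN THE EA MODEL

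For binary spaces, $H_Y(i)$ grows quickly for every large subset $Y$. This allows us to remove the term $d$ and to let $r$ grow. We need the following form of Macaulay's theorem; see [12, Section 4.2].

**Theorem 5.** *Let $\bigoplus_iE_i$ be a standard algebra, and suppose that $\dim E_i\le\binom{i+s}{s}$ for some $i\ge1$. Then there is a set $\mathcal M$ of $\dim E_i$ monomials of degree $i$ in $s+1$ variables such that $\dim E_{i+1}\le|\mathcal M^+|$. Here $\mathcal M^+$ consists of the monomials of degree $i+1$ all of whose divisors of degree $i$ belong to $\mathcal M$.*

From now on, $L=\log_2N$ and $s=\lfloor L/4\rfloor$.

**Lemma 5.** *For a binary estimate space, every nonempty $Y\subseteq X$, and $0\le i\le d$,*
$$H_Y(i)\ge\binom{i+s}{s}\frac{|Y|}{N}.$$

**Proof.** By Corollary 1, $d\le L$. The binomial theorem then gives
$$\binom{d+s}{s}\le5^s(5/4)^d\le(5^{5/4}/4)^L\le N.$$
In the notation of Theorem 5, identify monomials with their exponent vectors. Then
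$$(i+1)|\mathcal M^+|=\sum_{\beta\in\mathcal M^+}\sum_{t=0}^s\beta_t\le\sum_{\beta\in\mathcal M}\sum_{t=0}^s(\beta_t+1)=(i+s+1)|\mathcal M|.$$
Apply this to the standard algebra $\bigoplus_iV^i|_Y$. It shows that the ratio $H_Y(i)/\binom{i+s}{s}$ cannot increase once it is less than one. Hence, for $i\le d$, this ratio is either at least one or at least
$$H_Y(d)\Big/\binom{d+s}{s}\ge|Y|/N.\qquad∎$$

**Theorem 6.** *Let $V$ be the linear closure of the EA model in a regular problem, with $N=ql\ge2$, or any other binary estimate space.*

(a) *For every $r\ge1$,*
$$(r!\,N)^{1/r}-\frac{r+1}2\le k_r\le\left(1+\frac{96r}{(\log_2N)^{1/r}}\right)(r!\,N)^{1/r}.$$

(b) *For every $\varepsilon>0$, there is a number $\gamma>0$, depending only on $\varepsilon$, such that*
$$(1-\varepsilon)(r!\,N)^{1/r}\le k_r\le(1+\varepsilon)(r!\,N)^{1/r}\qquad\text{whenever }1\le r\le\gamma\log_2N.$$

**Proof.** Put
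$$\mu_i=\left(\binom{2i-1+r}{r}\Big/\binom{i+s}{s}\right)^{1/r}.$$
We first show that, for every integer $j\ge1$,
$$\frac{k_r}{A_r}\le\binom{j-1+r}{r}^{1/r}+\sum_{i=j,\,2j,\,4j,\dots}\mu_i. \tag{6}$$
Let $k$ be the integer part of $A_r$ times the right-hand side, with the sum restricted to $i<d$. Suppose that a nonzero vector is orthogonal to $R_k$. Apply Lemma 4 with the parameters $(0,j,1)$. Then apply it with $\bigl(i,2i,\binom{i+s}{s}\bigr)$ for $i=j,2j,\dots$ as long as $i<d$. Lemma 5 supplies the hypothesis for every support that arises, and the total loss in degree is at most $k$. The last vector obtained is nonzero and orthogonal to $V^d$. This contradiction proves (6).

(a) The lower bound is (2).

*Case 1.* Let $r\ge s$. Then $L<4(r+1)\le8^r$, and the upper bound follows from $k_r<eA_r$.

*Case 2.* Let $r<s$. For $i\ge1$,
$$\binom{i+s}{s}\Big/\binom{i+r+1}{r+1}=\prod_{t=1}^i\frac{s+t}{r+1+t}\ge\frac{s+1}{r+2}\ge\frac{L}{12^r}.$$
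Together with (5), this gives $\mu_i\le48\,(iL)^{-1/r}$. Taking $j=1$ in (6), we obtain $k_r/A_r\le1+96rL^{-1/r}$.

(b) Choose $\delta\in(0,1)$ such that $(1+\delta)(1+1/\delta)^\delta\le1+\varepsilon/2$, and take $j=\lceil\delta r\rceil$ in (6). By the binomial theorem,
$$\binom{j-1+r}{r}\le(1+\delta)^r(1+1/\delta)^{j-1}\le(1+\varepsilon/2)^r.$$

To estimate the sum, suppose that $s\ge Mr$ for an integer $M\ge3$. For $i\ge j$, put $\xi=i/r\ge\delta$. Then
$$\binom{2i-1+r}{r}\le\bigl(e(1+2\xi)\bigr)^r,\qquad \binom{i+s}{s}=\prod_{t=1}^s\Bigl(1+\frac it\Bigr)\ge\prod_{h=1}^M\Bigl(1+\frac\xi h\Bigr)^r.$$
With $\Pi_M=\prod_{h=3}^M(1+\delta/h)$, it follows that
$$\mu_i\le\frac{e(1+2\xi)}{(1+\xi)(1+\xi/2)\,\Pi_M}\le\frac{4e}{\xi\,\Pi_M}.$$
The sum in (6) is therefore at most $8e/(\delta\Pi_M)$. Since $\Pi_M\to\infty$, we can choose $M$, depending only on $\varepsilon$, so that this is at most $\varepsilon/2$. The condition $s\ge Mr$ holds if $\gamma\le1/(4M)$, which proves the upper bound.

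Finally, $A_r\ge(r/e)N^{1/r}\ge(r/e)2^{1/\gamma}$. If $\gamma$ also satisfies $e\,2^{-1/\gamma}\le\varepsilon$, then (2) gives $k_r\ge A_r-r\ge(1-\varepsilon)A_r$. ∎

**Remark 2.** For fixed $r$, the polynomials of degree at most $k_r$ have only $(1+o(1))N$ coefficients. Moreover, the generic operators satisfy no polynomial relation of degree less than $(1-o(1))A_r$. Indeed, a relation of degree $t\le k_r$ gives $N\le\binom{k_r+r}{r}-\binom{k_r-t+r}{r}$, and hence $k_r-t=o(A_r)$. Thus a generic projection of any $N$ vertices of a Boolean cube to a space of fixed dimension has asymptotically the same Hilbert function as $N$ general points.

**Remark 3.** The operators can be chosen at random. The minor that certifies correctness has degree at most $Nk_r<N^2$ in the weights. By the Schwartz–Zippel lemma [13], independent uniform weights from $\{1,\dots,2N^2\}$ attain $k_r$ with probability at least $1/2$. The coefficients of the polynomial are then found from a linear system.

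**Remark 4.** In general, our operators are linear combinations of EA operators. Suppose, however, that for one support set and one threshold vector the $m$ binary matrices contributed by the individual training objects already separate all positions. Theorems 2 and 6 then apply to the span of these matrices and the constants. Constant summands can be dropped and the weights taken positive. In this case the $r$ operators belong to the EA model itself and differ only in the weights of the training objects.

## 5. CONCLUSIONS

In every regular problem, the least degree of a correct family of polynomials in $r=o(\log ql)$ operators from the linear closure of the EA model is asymptotic to $(r!\,ql)^{1/r}$. To first order, it depends neither on the training sample nor on the relations between the classes. When the degrees in the individual operators are prescribed, counting monomials gives an exact criterion for every $r$. For an arbitrary estimate space and fixed $r$, the degree has the order of $d+N^{1/r}$.

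The leading constant is not determined here when $r$ is proportional to $\log N$, or for general estimate spaces with bounded $\nu$. The results concern exact correctness on the test sample and do not address the numerical stability of the resulting polynomials.
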